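# The Statistical Cost of a Decayed Fisher Estimate in Natural Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural gradient descent is Fisher efficient, under standard hypotheses, when it is given the exact Fisher matrix. Implementations usually substitute an exponentially decayed average of mini-batch estimates, and Martens asked how much efficiency survives. We give bounds that hold for every input distribution with a finite, nonsingular Fisher matrix. Consider realizable linear least squares with $n$ parameters, a random starting point, mini-batch Fisher matrices of rank at most $r$, and a fixed decay $\beta$. Put $D=r(1-\beta^{n/r})/(1-\beta)$.

If the average is undamped and uses only earlier mini-batches, the asymptotic efficiency is at most $D/n$. This holds for every slowly varying, vanishing step-size schedule and every convex averaging of the iterates, provided they do not depend on the label noise. We also give the bound under Tikhonov damping. If the average includes the current mini-batch and the step-size is $1/k$, the excess loss of the last iterate is at least $k^{-2D/n-o(1)}$, so the $1/k$ rate itself is lost when $n>2D$.

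Gaussian inputs show that the efficiency bound and this threshold are sharp as $n\to\infty$ with $r$ fixed and $n(1-\beta)/r\to\gamma$. The best efficiency in the first setting is then $(1-e^{-\gamma})/\gamma$, and the threshold in the second is $\gamma\approx1.59$. For the last iterate with step-sizes proportional to $1/k$, the efficiency bounds extend to smooth realizable nonlinear models, assuming convergence and regularity conditions.

**Keywords:** natural gradient methods, Fisher efficiency, exponential moving averages, lower bounds, iterate averaging

## 1. Introduction and Overview

Amari (1998) showed that stochastic natural gradient descent with step-size $1/k$ asymptotically attains the Cramér–Rao bound. In his examination of this result, Martens (2020, Section 14.1) points out that it requires the exact Fisher matrix, whereas practical methods keep a decayed average of mini-batch estimates. He predicts that efficiency fails for such methods, and poses the problem of determining to what degree it holds approximately.

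One might expect the loss to be small. With iterate averaging, every *fixed* positive definite curvature matrix gives an efficient method, however badly it approximates the Fisher (Polyak and Juditsky, 1992; Martens, 2020, Section 14.3). But a decayed average never settles. Its inverse applies a different random weight to each gradient, and an unequally weighted average of equally informative observations wastes data. We show that the amount wasted obeys a sharp bound which, without damping, does not involve the input distribution at all.

In **Section 2** we describe two versions of the method. The *lagged* scheme preconditions a gradient using earlier mini-batches only. The *current* scheme first adds the gradient's own mini-batch to the average.

In **Section 3** we prove our main tool, an inequality for inverses of decayed averages of arbitrary i.i.d. positive semi-definite (PSD) matrices. Informally, an undamped preconditioner built from rank-$r$ updates has effective rank at most $r/(1-\beta)$ in every fixed coordinate system.

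In **Section 4.1** we deduce a lower bound for the lagged scheme that neither small, slowly varying step-sizes nor iterate averaging can overcome. In **Section 4.2** we treat Amari's step-size $1/k$. Here the current scheme loses the $1/k$ rate above an explicit dimension, and the undamped lagged scheme is inefficient by a factor that grows exponentially in $n/r$. **Section 4.3** gives matching examples. It also shows that the bound of Section 4.1 is false for the current scheme, so the two schemes must be treated separately. **Section 4.4** covers nonlinear models, and **Section 4.5** discusses earlier work.

### Table of Notation

| Notation | Description |
|---|---|
| $n,\ m,\ r$ | number of parameters, mini-batch size, rank bound |
| $\beta,\ \varepsilon=1-\beta,\ \lambda$ | decay, its complement, damping constant |
| $H_k,\ F$ | mini-batch Fisher matrix and its mean |
| $\hat F_k,\ B_k$ | decayed average, and $\hat F_k+\lambda I$ |
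| $P_k$ | matrix that multiplies the gradient at step $k$ |
| $d$ | effective dimension (equal to $n$ if $\lambda=0$) |
| $D(x)$ | $r(1-\beta^{x/r})/(1-\beta)$ |
| $\mathcal I_k$ | excess loss divided by its Cramér–Rao value |
| $\lVert\cdot\rVert,\ \lvert\cdot\rvert$ | Euclidean or spectral norm, Frobenius norm |

## 2. Natural Gradient Descent with a Decayed Fisher

Let $(H_k)_{k\in\mathbb Z}$ be i.i.d. PSD $n\times n$ matrices of rank at most $r$, with finite mean $F\succ0$. Until Section 4.4, the objective and the stochastic gradients are

$$h(\theta)=\tfrac12(\theta-\theta^*)^\top F(\theta-\theta^*),\qquad g_k(\theta)=H_k(\theta-\theta^*)+\xi_k .$$

Conditionally on $\mathcal H=\sigma(H_j:j\in\mathbb Z)$, the $\xi_k$ are uncorrelated, with mean zero and covariance $H_k/m$. This includes the realizable model $y\sim\mathcal N(x^\top\theta,1)$ with mini-batches of $m$ fresh cases. There $H_k=\frac1m\sum_i x_{k,i}x_{k,i}^\top$, and we can take $r=m$.

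The starting point $\theta_0$ is independent of the data and has a finite, nonsingular covariance. This excludes a method that starts at $\theta^*$ and barely moves.

Fix $0<\beta<1$, $\lambda\ge0$ and $\hat F_0\succ0$. The iteration is

$$\hat F_{k+1}=\beta\hat F_k+\varepsilon H_k,\qquad B_k=\hat F_k+\lambda I,\qquad \theta_{k+1}=\theta_k-\alpha_kP_kg_k(\theta_k),\tag{1}$$

where $P_k=B_k^{-1}$ in the **lagged** scheme and $P_k=B_{k+1}^{-1}$ in the **current** scheme.

The *inefficiency* of an output $\hat\theta_k$ is

$$\mathcal I_k=\frac{2mk}{n}\,\mathrm E[h(\hat\theta_k)\mid\mathcal H].$$

Fisher efficiency corresponds to $\mathcal I_k\to1$. A limit of $5$ means that five times as much data is needed to reach a given small loss, or that the efficiency is $1/5$. Our lower bounds hold almost surely, so by Fatou's lemma they also hold for the unconditional expectation.

We use stars for the stationary version of the average:

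$$\hat F_k^*=\varepsilon\sum_{j\ge1}\beta^{j-1}H_{k-j}.$$

The matrices $B_k^*$ and $P_k^*$ are defined from it as above. By Lemma 10 they are well defined, and $P_k-P_k^*\to0$ exponentially fast. We abbreviate

$$H=H_0,\quad \hat F=\hat F_0^*,\quad B=B_0^*,\quad B'=B_1^*,\quad P=B^{-1},\quad P'=(B')^{-1},\quad Q=(\beta\hat F+\lambda I)^{-1}.$$

Finally, define

$$d=\mathrm E\operatorname{tr}\big(\hat F(\hat F+\lambda I)^{-1}\big),\qquad D(x)=r\,\frac{1-\beta^{x/r}}{1-\beta}.$$

The number $d\le n$ is a smoothed count of the directions in which the estimated curvature exceeds the damping. The function $D$ is increasing and strictly concave. It satisfies $D(0)=0$, $D(r)=r$ and $D(x)<r/\varepsilon$.

## 3. An Inequality for Inverses of Decayed Averages

We state the inequality for general increments $X_k$. The choice $X_k=H_k+\lambda I$ gives the matrices $B,B',P,P'$ of Section 2.

**Theorem 1.** *Let $(X_k)$ be i.i.d. PSD matrices with finite, positive definite mean. Put $B=\varepsilon\sum_{j\ge1}\beta^{j-1}X_{-j}$ and $B'=\beta B+\varepsilon X_0$, with inverses $P$ and $P'$. Let $\tau=\mathrm E\operatorname{tr}(P'X_0)$. If $\mathrm E\|P\|^2<\infty$, then every deterministic PSD matrix $C$ satisfies*

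$$\big(\mathrm E\operatorname{tr}(CP)\big)^2\le\tau\;\mathrm E\operatorname{tr}(CPCP).$$

*Proof.* Define

$$Y=\frac\varepsilon\beta P^{1/2}X_0P^{1/2},\qquad L=Y(I+Y)^{-1},\qquad N=\mathrm E[L\mid B].$$

Then $0\preceq L\preceq I$ and $\beta P'=P^{1/2}(I-L)P^{1/2}$. Hence

$$P'-P=\beta^{-1}P^{1/2}(\varepsilon I-L)P^{1/2}.\tag{2}$$

Also $\operatorname{tr}L=n-\beta\operatorname{tr}(BP')=\varepsilon\operatorname{tr}(P'X_0)$, so $\mathrm E\operatorname{tr}N=\varepsilon\tau$.

We use twice that $P$ and $P'$ have the same law. First, put $W=P^{1/2}CP^{1/2}$. Multiplying (2) by $C$ and taking expected traces gives

$$\varepsilon\,\mathrm E\operatorname{tr}W=\mathrm E\operatorname{tr}(WN)\le\big(\mathrm E\operatorname{tr}W^2\big)^{1/2}\big(\mathrm E\operatorname{tr}N^2\big)^{1/2}.\tag{3}$$

Second, let $\tilde X$ be an independent copy of $X_0$, and form $\tilde L$ from $(P,\tilde X)$ as $L$ was formed from $(P,X_0)$. The function

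$$\varphi(R)=\log\det\Big(I+\frac\varepsilon\beta\tilde X^{1/2}R\tilde X^{1/2}\Big)$$

is concave on PSD matrices. Its derivative at $P$ in the direction $P^{1/2}TP^{1/2}$ is $\operatorname{tr}(\tilde LT)$. So (2) implies

$$\varphi(P')-\varphi(P)\le\beta^{-1}\operatorname{tr}\big(\tilde L(\varepsilon I-L)\big).$$

The right side is bounded, and $\varphi(P')$ has the same law as $\varphi(P)$. By Lemma 9 the left side has mean zero. Since $L$ and $\tilde L$ are independent given $B$, we get

$$\mathrm E\operatorname{tr}N^2\le\varepsilon\,\mathrm E\operatorname{tr}N=\varepsilon^2\tau .$$

Substituting this into (3) proves the theorem. ∎

The rank of the increments enters only through the next lemma.

**Lemma 2.** *In the setting of Section 2, take $X_k=H_k+\lambda I$ and let $\tau_0=\mathrm E\operatorname{tr}(P'H)$. Then*

$$\tau_0\le D(d),\qquad \tau=n-d+\tau_0 .$$

*If $\lambda=0$, then also $\mathrm E\operatorname{tr}(PF)\ge\beta^{1-n/r}D(n)$.*

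*Proof.* The formula for $\tau$ follows from $\lambda P=I-P\hat F$ and the equality in law of $P$ and $P'$. Since $Q^{-1}=B-\varepsilon\hat F=B'-\varepsilon H$,

$$\log\det B-\log\det B'=\log\det(I-\varepsilon P'H)-\log\det(I-\varepsilon P\hat F).$$

The eigenvalues of $\varepsilon P'H$ lie in $[0,1)$, and at most $r$ are nonzero. The eigenvalues $\sigma$ of $P\hat F$ lie in $[0,1]$, where $1-\varepsilon\sigma\ge\beta^\sigma$. By the AM–GM inequality, the right side is therefore at most

$$r\log\Big(1-\frac\varepsilon r\operatorname{tr}(P'H)\Big)+\operatorname{tr}(P\hat F)\log\frac1\beta .$$

This is bounded above. Lemma 9 and Jensen's inequality give $0\le r\log(1-\varepsilon\tau_0/r)+d\log(1/\beta)$, which is $\tau_0\le D(d)$.

If $\lambda=0$, then in the same way

$$n\log\beta\le\log\det B'-\log\det B\le n\log\beta+r\log\Big(1+\frac{\varepsilon}{\beta r}\operatorname{tr}(PH)\Big).$$

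The middle expression has mean zero, and $H$ is independent of $P$. Jensen's inequality gives

$$\mathrm E\operatorname{tr}(PF)\ge\frac{\beta r}\varepsilon(\beta^{-n/r}-1)=\beta^{1-n/r}D(n).\qquad∎$$

## 4. Asymptotic Efficiency and Convergence Speed

The results of this section are proved in Appendix A.

### 4.1 A Lower Bound That Survives Averaging

**Theorem 3.** *Consider the lagged scheme, with positive step-sizes satisfying $\alpha_k\to0$ and $\alpha_{k+1}/\alpha_k\to1$. Let $\hat\theta_k$ be any convex combination of $\theta_0,\dots,\theta_k$. The step-sizes and weights may be deterministic or $\mathcal H$-measurable. Then, almost surely,*

$$\liminf_{k\to\infty}\mathcal I_k\ \ge\ \frac{n}{n-d+D(d)} .\tag{4}$$

*In particular, for $\lambda=0$,*

$$\liminf_{k\to\infty}\mathcal I_k\ \ge\ \frac nr\cdot\frac{1-\beta}{1-\beta^{n/r}} .$$

*Moreover, for each $\eta>0$ there is an $\bar\alpha>0$, depending on $\eta,\beta,\lambda$ and the law of $H$, such that (4) holds up to an additive error $\eta$ when $\alpha_k\to0$ is weakened to $\limsup\alpha_k\le\bar\alpha$.*

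No moment of $P$, and no moment of $H$ beyond the first, is assumed.

#### 4.1.1 Some Consequences of Theorem 3

If $\lambda=0$ and $q=n/r$ is an integer, the efficiency is at most

$$\frac{1+\beta+\dots+\beta^{q-1}}{q}.$$

For example, with $\beta=0.95$ and $n=100r$, the method needs more than five times as much data as an efficient one, on every input distribution. This applies to Polyak averaging, to tail averaging and to the last iterate.

With damping, the efficiency is at most $1-(d-r/\varepsilon)/n$. An efficiency of $1-\eta$ therefore requires

$$d\le\frac r{1-\beta}+\eta n .$$

So when $n\gg r/(1-\beta)$, damping can restore efficiency only by overriding the estimated curvature in most directions.

### 4.2 The Step-Size $1/k$

**Theorem 4.** *Let $\alpha_k=\rho/(k+a+1)$ with $\rho>0$ and $a\ge0$. Let $\hat\theta_k=\theta_k$, and put $b=\rho D(n)/n$. The following hold almost surely.*

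*(a) For the current scheme with any $\lambda\ge0$,*

$$\mathrm E[h(\theta_k)\mid\mathcal H]\ge k^{-2b-o(1)} .$$

*If $b\le\frac12$, then $\mathcal I_k\to\infty$. If $\frac12<b\le1$, then $\liminf\mathcal I_k\ge b^2/(2b-1)$.*

*(b) For the lagged scheme with $\lambda=0$, we have $\liminf\mathcal I_k\ge\frac12\,b\,\beta^{1-n/r}$.*

#### 4.2.1 Some Consequences of Theorem 4

Take Amari's choice $\rho=1$. If $n>r$, then $b<1$, so the current scheme is not Fisher efficient for any input distribution. This confirms the prediction of Martens (2020). If $n>2D(n)$, and in particular if $n\ge2r/(1-\beta)$, then even the exponent of the rate is wrong.

For $\beta=0.95$ and $n=100r$, the loss of the current scheme decays no faster than $k^{-0.4}$. The undamped lagged scheme has inefficiency at least $15$.

The two failures have opposite causes. A mini-batch that has just entered the average shrinks its own update. An undamped preconditioner that has not seen the mini-batch makes the update too large on average.

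### 4.3 Examples That Match the Bounds

For step-sizes proportional to $1/k$, the limit can be computed exactly. Work in coordinates in which $F=I$ (see Appendix A), and define

$$A=\mathrm E[P_0^*H_0],\qquad S=\mathrm E[P_0^*H_0P_0^*],\qquad V=\rho^2\int_0^1u^{\rho A-I}\,S\,(u^{\rho A-I})^\top du .$$

We call the scheme *stable* if every eigenvalue of $\rho A$ has real part greater than $\frac12$.

**Proposition 5.** *Consider either scheme, with $\alpha_k=\rho/(k+a+1)$, $\hat\theta_k=\theta_k$ and $S$ finite. Almost surely, $\mathcal I_k$ tends to $\mathcal I_\infty=\operatorname{tr}(V)/n<\infty$ if the scheme is stable, and to $\infty$ otherwise. If $0<b'<\frac12$ lies strictly below the real parts of all eigenvalues of $\rho A$, then $\mathrm E[h(\theta_k)\mid\mathcal H]=O(k^{-2b'})$.*

**Theorem 6.** *Consider linear regression with inputs $\mathcal N(0,I_n)$, with $r=m$ and $\lambda\ge0$ fixed. Use the last iterate and $\alpha_k=\rho/(k+a+1)$. Let $k\to\infty$ first, and then $n\to\infty$ with $n(1-\beta)/m\to\gamma\in(0,\infty)$.*

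*(a) The ratio $d/n$ has a limit $\delta\in(0,1]$, and every such $\delta$ arises for some $\lambda$. For the lagged scheme with a suitable $\rho=\rho_n$, both $\mathcal I_\infty$ and the right side of (4) tend to*

$$\Big(1-\delta+\frac{1-e^{-\gamma\delta}}\gamma\Big)^{-1}.$$

*(b) Take the current scheme with $\lambda=0$ and $\rho=1$. The number $b$ of Theorem 4 tends to $b_\gamma=(1-e^{-\gamma})/\gamma$. If $b_\gamma<\frac12$, then for large $n$ we have $\mathrm E[h(\theta_k)\mid\mathcal H]=k^{-2b_n+o(1)}$, where $b_n\to b_\gamma$. If $b_\gamma>\frac12$, then $\mathcal I_\infty\to b_\gamma/(2b_\gamma-1)$.*

*(c) For the lagged scheme with $\lambda=0$ and $\rho=1$, we have $\mathcal I_\infty\to e^\gamma\mu/(2\mu-1)$, where $\mu=(e^\gamma-1)/\gamma$.*

In this limit, Theorem 3 is thus sharp at every level of damping. The slow exponent and the threshold in Theorem 4(a) are also sharp. The threshold is the positive solution of $\gamma=2(1-e^{-\gamma})$, namely $\gamma=1.5936\ldots$. The bound in Theorem 4(b) tends to $\mu/2$, so its exponential growth rate in $\gamma$ is correct. We do not claim that the constant $b^2/(2b-1)$ is sharp.

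The current scheme can escape Theorem 3 on sparse inputs, if its step-size is retuned.

**Proposition 7.** *Let $m=r=1$ and $\lambda=0$, and let the input be $\sqrt n$ times a uniformly random standard basis vector. For a suitable $\rho$, the current scheme has $\mathcal I_\infty\le1+\beta/(n(1-\beta))$.*

### 4.4 Nonlinear Models

Now let $g_k(\theta)$ be the gradient of the average negative log-likelihood of a general conditional model on the $k$-th i.i.d. mini-batch. Let $H_k(\theta)$ be the corresponding mini-batch Fisher matrix, which depends on the inputs $x_k$ but not on the targets. In (1), update $\hat F_k$ with $H_k(\theta_k)$, so that the average contains stale parameter values.

Put $H_k=H_k(\theta^*)$, and assume that these matrices are as in Section 2. Define $P_k^*,d,A,S,V$ from them. We make four assumptions.

1. *Realizability.* Given $x_k$, the vector $\xi_k=g_k(\theta^*)$ has mean zero and covariance $H_k/m$, and the Jacobian $J_{g_k}(\theta^*)$ has mean $H_k$.
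2. *Moments.* Each $g_k$ is continuously differentiable on $\mathbb R^n$. The supremum $\kappa_k$ of $\|J_{g_k}\|$ over some fixed ball around $\theta^*$ satisfies $\mathrm E[(1+\|P_k^*\|)^2(1+\kappa_k)^2]<\infty$.
3. *Continuity.* Near $\theta^*$, the matrix $H_k(\theta)+\lambda I$ lies between $(1\pm\omega(\theta))(H_k+\lambda I)$ in the PSD order. Here $\omega$ is deterministic and tends to $0$ as $\theta\to\theta^*$.
4. *Convergence.* $\theta_k\to\theta^*$ almost surely.

Amari's argument also assumes realizability and convergence. When $\lambda>0$, Assumptions 2 and 3 hold for realizable, twice continuously differentiable networks with bounded inputs and Gaussian or softmax outputs.

**Theorem 8.** *Under Assumptions 1–4, consider either scheme with $\alpha_k=\rho/(k+a+1)$, in coordinates where $F=I$. If the scheme is stable, then*

$$\sqrt{mk}\,(\theta_k-\theta^*)\Rightarrow\mathcal N(0,V),$$

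*and $\operatorname{tr}(V)/n$ satisfies the lower bounds given for $\liminf\mathcal I_k$ in Theorems 3 and 4, for the schemes and damping levels to which they apply. Otherwise $\sqrt k\,\|\theta_k-\theta^*\|\to\infty$ in probability. The latter always happens for the current scheme when $2\rho D(n)\le n$.*

### 4.5 Related Results

The available efficiency theorems for learned preconditioners typically require them to converge or to change ever more slowly. Leluc and Portier (2023) and Boyer and Godichon-Baggioni (2023) treat convergent curvature estimates. An and Huo (2026) prove an efficient central limit theorem under a polynomial stabilization rate. Fixed-decay averages fall outside their theorem, and they note that their tightness construction concerns its hypotheses and is not a general lower bound for algorithms. Vary et al. (2026) give lower bounds for badly chosen fixed preconditioners. Nayak et al. (2026) study corrections for the biases caused by inverting a noisy preconditioner and by coupling it with the gradient. These are the two effects behind Theorem 4.

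The limiting spectrum of a decayed average of Gaussian outer products was computed by Pafka, Potters and Kondor (2004). The Gaussian moments used in Theorem 6 correspond to this known spectral law. We derive them directly to keep the argument self-contained.

The closest distribution-free result is that of Mourtada (2022). He uses leverage scores and Jensen's inequality to show that Gaussian inputs are nearly the most favorable ones for ordinary least squares. Lemma 2 combines this idea with the log-determinant potential familiar from online Newton methods (Hazan, Agarwal and Kale, 2007). Such arguments bound the *size* of an inverse, which a change of step-size can absorb. Theorem 1 bounds its *fluctuation relative to its own mean*, and this is what survives tuning and averaging. We know of no earlier distribution-free bound of this kind for decayed averages.

The role of the eigenvalue $\frac12$ and the form of $V$ are classical in stochastic approximation (Fabian, 1968; Benveniste, Métivier and Priouret, 1990). Our proofs of Proposition 5 and Theorem 8 use standard pathwise methods, in the style of Ljung, Pflug and Walk (1992).

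## 5. Conclusions and Open Questions

We have quantified how far Fisher efficiency extends to a decayed estimate of the Fisher. Without damping, the governing quantity is $\gamma=n(1-\beta)/r$. In the high-dimensional limit, the best efficiency of the lagged scheme with small, slowly varying steps is $(1-e^{-\gamma})/\gamma$. The current scheme with step-size $1/k$ loses the optimal rate beyond $\gamma\approx1.59$.

Our analysis leaves several cases open.

- What is the best efficiency with momentum, or with averaging and a constant step-size that is not small?
- What is the best efficiency of the current scheme with tuned step-sizes, over all input distributions at a given $\gamma$? Proposition 7 shows that the Gaussian value is not the answer.
- Is there a sharp analogue of Theorem 1 for fractional powers of the average, or for Kronecker products of two averages?

## Appendix A. Proofs of the Convergence Theorems

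Replace $\theta$ by $F^{1/2}\theta$, and each of $H_k$ and $B_k$ by its product with $F^{-1/2}$ on both sides. This preserves the update for $\theta_k$ and the quantities $\mathcal I_k,\tau,\tau_0$. Theorem 1 applies in any coordinates. So we assume $F=I$ throughout, with $d$ keeping its original value.

Write $\Delta_k=\theta_k-\theta^*$. Pathwise statements hold almost surely, and $C$ denotes a constant that may change between lines.

### A.1 Proof of Theorem 3

**Step 1: the output as a linear function of the noise.** Fix $k$, and write $\hat\theta_k=\sum_{j\le k}w_j\theta_j$. Define

$$\Gamma_k=w_kI,\qquad\Gamma_j=w_jI+\Gamma_{j+1}(I-\alpha_jP_jH_j),\qquad K_j=\alpha_j\Gamma_{j+1}.$$

Telescoping gives

$$\hat\theta_k-\theta^*=\Gamma_0\Delta_0-\sum_{j<k}K_jP_j\xi_j,\qquad\sum_{j<k}K_jP_jH_j=I-\Gamma_0 .\tag{5}$$

The coefficients are $\mathcal H$-measurable. Thus, for some $c>0$,

$$n\mathcal I_k\ge ck|\Gamma_0|^2+v_k,\qquad v_k=k\sum_{j<k}|K_jP_jH_j^{1/2}|^2 .\tag{6}$$

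**Step 2: test matrices.** Fix $\Lambda$ with $\Pr(\|P\|\le\Lambda)>0$, an integer $\ell$, and $R\ge1$. Let $\chi_j=1\{\|P_j^*\|\le\Lambda\}$. Cut the indices into consecutive blocks of length $\ell$. On each block, put

$$\hat M=\frac1\ell\sum_j\chi_jP_j^*H_j,\qquad\hat S=\frac1\ell\sum_j\chi_jP_j^*H_jP_j^* .$$

Call the block *good* if $\hat S\succeq I/R$ and $\|P_j^*\|,\|H_j\|\le R$ throughout it. Set $Z_j=P_j^*\hat S^{-1}\hat M$ if the block is good and $\chi_j=1$. Otherwise set $Z_j=I$. On every block,

$$\sum_jP_j^*H_j(Z_j-I)=0.\tag{7}$$

Let $J$ be the expectation of $\frac1\ell\sum_jZ_j^\top H_jZ_j$ over one block. On a good block this average equals

$$\hat M^\top\hat S^{-1}\hat M+\frac1\ell\sum_j(1-\chi_j)H_j .$$

By the Schur complement inequality it is always at most $\frac1\ell\sum_jH_j$. These upper bounds are uniformly integrable in $\ell$. Since $H_j$ is independent of $P_j^*$ and has mean $I$, the ergodic theorem gives

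$$\lim_{\ell\to\infty}\lim_{R\to\infty}J=J_\Lambda:=M_\Lambda S_\Lambda^{-1}M_\Lambda+\Pr(\|P\|>\Lambda)\,I,\tag{8}$$

where $M_\Lambda=\mathrm E[\chi_0P]$ and $S_\Lambda=\mathrm E[\chi_0P^2]$ are positive definite. We may therefore take $\ell$ and $R$ large enough that $J\succ0$.

**Step 3: $K_j$ is nearly constant on a good block.** Consider a good block on which

$$\alpha_j\le\zeta,\qquad|\alpha_j/\alpha_{j+1}-1|\le\zeta,\qquad\|P_j-P_j^*\|\le\zeta,\tag{9}$$

for a small $\zeta>0$. Let $w=\sum_jw_j$ and $s^2=\sum_j|K_jP_jH_j^{1/2}|^2$, with sums over the block. Let $K$ be the last $K_j$ in the block. In this step, constants depend only on $n,\ell,R$. The recursion

$$K_{j-1}=\alpha_{j-1}w_jI+\frac{\alpha_{j-1}}{\alpha_j}K_j(I-\alpha_jP_jH_j)$$

gives $|K_{j-1}-K_j|\le C\zeta(|K_j|+w)$ within the block. Iterating at most $\ell$ times, we obtain

$$|K_jP_j-KP_j^*|\le C\zeta(|K|+w).$$

Since $\hat S\succeq I/R$,

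$$\sqrt{\ell/R}\,|K|\le\Big(\sum_j|KP_j^*H_j^{1/2}|^2\Big)^{1/2}\le s+C\zeta(|K|+w).$$

For small $\zeta$ this implies $|K|\le C(s+w)$. Using (7) and $\|Z_j\|\le R^4$, we conclude that

$$\Big|\sum_jK_jP_jH_j(Z_j-I)\Big|=\Big|\sum_j(K_jP_j-KP_j^*)H_j(Z_j-I)\Big|\le C\zeta(s+w).\tag{10}$$

**Step 4: Cauchy–Schwarz.** Suppose $\limsup\alpha_j<\zeta$. By Lemma 10, only finitely many blocks violate (9). Reset $Z_j=I$ on these blocks and on the final incomplete block below $k$. By the ergodic theorem, and since $\|H_j\|=o(j)$, we still have $\frac1k\sum_{j<k}Z_j^\top H_jZ_j\to J$.

Over all blocks, the numbers $w$ sum to at most $1$, and the numbers $s$ sum to at most $\sqrt{v_k}$. So (5) and (10) give

$$\sum_{j<k}K_jP_jH_jZ_j=I-\Gamma_0+E_k,\qquad|E_k|\le C\zeta(1+\sqrt{v_k}).$$

Multiply by $J^{-1}$, take the trace, and apply Cauchy–Schwarz to the factors $K_jP_jH_j^{1/2}$ and $H_j^{1/2}Z_jJ^{-1}$:

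$$\operatorname{tr}\big((I-\Gamma_0+E_k)J^{-1}\big)\le\sqrt{v_k\,(\operatorname{tr}J^{-1}+o(1))}.$$

If $\liminf\mathcal I_k$ is finite, pass to a subsequence attaining it. By (6), $\Gamma_0\to0$ along this subsequence. Solving the last inequality for $\sqrt{v_k}$ gives

$$n\liminf\mathcal I_k\ge\operatorname{tr}J^{-1}-C'\zeta,\tag{11}$$

where $C'$ is deterministic and depends only on $n,\ell,R,J$.

**Step 5: removing the truncation.** Suppose $\mathrm E\|P\|^2<\infty$, and put $M=\mathrm EP$. Theorem 1 with $C=M^{-1}$ gives

$$\lim_{\Lambda\to\infty}\operatorname{tr}J_\Lambda^{-1}=\mathrm E|M^{-1}P|^2\ge\mathrm E\operatorname{tr}(M^{-1}PM^{-1}P)\ge\frac{n^2}\tau .$$

Suppose instead that $\mathrm E\|P\|^2=\infty$. For every fixed $T$,

$$\mathrm E[\chi_0\|P\|]\le T+\big(\Pr(\|P\|>T)\,\mathrm E[\chi_0\|P\|^2]\big)^{1/2}.$$

It follows that, as $\Lambda\to\infty$,

$$\operatorname{tr}(M_\Lambda^{-1}S_\Lambda M_\Lambda^{-1})\ge\frac{\mathrm E[\chi_0\|P\|^2]}{(\mathrm E[\chi_0\|P\|])^2}\to\infty .$$

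Hence the smallest eigenvalue of $J_\Lambda$ tends to $0$, and $\operatorname{tr}J_\Lambda^{-1}\to\infty$.

In either case, choose $\Lambda,\ell,R,\zeta$ in that order, and take $\bar\alpha=\zeta/2$. Equations (8) and (11), together with Lemma 2, prove all claims of the theorem. They also show that $\mathcal I_k\to\infty$ if $\alpha_k\to0$ and $\mathrm E\|P\|^2=\infty$. ∎

### A.2 Proof of Proposition 5

By Cauchy–Schwarz, $P_0^*H_0$ is integrable. We next check that $S\succ0$. For the lagged scheme, $S=\mathrm EP^2$. For the current scheme, $Sv=0$ implies $HP'v=0$ almost surely. Then $P'v=Qv$, and so $HQv=0$. Since $H$ is independent of $Q$ and has mean $I$, this forces $v=0$.

Let $V_t$ be the integral defining $V$, restricted to $[t,1]$. Since $S\succ0$, its trace stays bounded as $t\to0$ exactly when the scheme is stable.

Put $A_j=P_jH_j$, $S_j=P_jH_jP_j$, and

$$\Phi_{k,j}=(I-\alpha_{k-1}A_{k-1})\cdots(I-\alpha_jA_j),\qquad\Phi_{k,k}=I.\tag{12}$$

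By Lemma 10, $A_j$ and $S_j$ differ from their stationary versions by summable amounts. The ergodic theorem therefore makes Lemma 11 applicable. We have

$$n\mathcal I_k=mk\,\mathrm E\big[\|\Phi_{k,0}\Delta_0\|^2\mid\mathcal H\big]+k\sum_{j<k}\alpha_j^2\operatorname{tr}(\Phi_{k,j+1}S_j\Phi_{k,j+1}^\top).$$

By Lemma 11(a,b), the terms with $j\ge tk$ contribute $\operatorname{tr}V_t+o(1)$. This proves the claim for an unstable scheme.

If $b'>0$ lies below all real parts of eigenvalues of $\rho A$, Lemma 11(c) bounds the remaining terms by

$$Ck^{1-2b'}\Big(1+\sum_{j<tk}(j+1)^{2b'-2}\|S_j\|\Big).$$

Recall that $\sum_{j<k}\|S_j\|=O(k)$. In the stable case, take $b'>\frac12$. Partial summation bounds the display by $o(1)+O(t^{2b'-1})$, and we let $t\to0$. If $b'<\frac12$, the series over all $j$ converges, and taking $t=1$ gives the last claim. ∎

### A.3 Proof of Theorem 4

**(a)** In the current scheme, the eigenvalues of $P_jH_j$ lie in $[0,1/\varepsilon]$. So for large $j$,

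$$\log\det(I-\alpha_jP_jH_j)=-\alpha_j\operatorname{tr}(P_jH_j)+O(\alpha_j^2).$$

The averages of $\operatorname{tr}(P_jH_j)$ converge to $\tau_0$, by Lemma 10 and the ergodic theorem. Put $b_0=\rho\tau_0/n$, so that $b_0\le b$ by Lemma 2. Partial summation and the inequality $|\Phi|^2\ge n(\det\Phi)^{2/n}$ give

$$|\Phi_{k,j_0}|^2\ge k^{-2b_0-o(1)},\qquad\liminf_k|\Phi_{k,\lceil tk\rceil}|\ge\sqrt n\,t^{b},\tag{13}$$

for a fixed large $j_0$ and every $t\in(0,1]$.

The matrices $\Sigma_j=\mathrm E[\Delta_j\Delta_j^\top\mid\mathcal H]$ satisfy

$$\Sigma_{j+1}=(I-\alpha_jP_jH_j)\Sigma_j(I-\alpha_jP_jH_j)^\top+\frac{\alpha_j^2}mP_jH_jP_j .$$

They remain positive definite. Indeed, if the second term annihilates $v$, then $H_jP_jv=0$, and so $v^\top\Sigma_{j+1}v=v^\top\Sigma_jv$. Since $\Sigma_k\succeq\Phi_{k,j_0}\Sigma_{j_0}\Phi_{k,j_0}^\top$, (13) yields

$$\mathrm E[h(\theta_k)\mid\mathcal H]\ge k^{-2b_0-o(1)} .\tag{14}$$

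This proves the first claim.

Now let $b\le1$. Fix a partition $0=t_0<\dots<t_p=1$, and put $f_i=|\Phi_{k,\lceil t_ik\rceil}|/\sqrt n$. For the last iterate we have $\Gamma_j=\Phi_{k,j}$ and $K_jP_jH_j=\Phi_{k,j+1}-\Phi_{k,j}$. Over any interval of indices,

$$\Big|\sum_jK_jP_jH_j\Big|^2\le\Big(\sum_j|K_jP_jH_j^{1/2}|^2\Big)\Big\|\sum_jH_j\Big\| .$$

Equation (6), which holds for both schemes, and the law of large numbers therefore give

$$\mathcal I_k\ge(1-o(1))\sum_{i=1}^p\frac{(f_i-f_{i-1})^2}{t_i-t_{i-1}} .$$

Consider a subsequence on which $\mathcal I_k$ is bounded, and put $u_i=f_i-t_i^b$. Then $u_0\to0$ by (6), $u_p=0$, and $u_i\ge-o(1)$ by (13). The slopes $\sigma_i=(t_i^b-t_{i-1}^b)/(t_i-t_{i-1})$ are non-increasing. The last sum is at least

$$\sum_i\sigma_i^2(t_i-t_{i-1})+2\sum_i\sigma_i(u_i-u_{i-1}),$$

and

$$\sum_i\sigma_i(u_i-u_{i-1})=-\sigma_1u_0+\sum_{i=1}^{p-1}(\sigma_i-\sigma_{i+1})u_i\ge-o(1).$$

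Refining the partition gives $\liminf\mathcal I_k\ge\int_0^1b^2t^{2b-2}\,dt$. This integral is $b^2/(2b-1)$ for $b>\frac12$, and is infinite otherwise.

**(b)** By Step 5 of Section A.1 and Proposition 5, we may assume that $S$ is finite and the scheme is stable. Here $A=M=\mathrm EP$ and $S=\mathrm EP^2\succeq M^2$. Hence

$$\operatorname{tr}V=\rho^2\operatorname{tr}\big((2\rho M-I)^{-1}S\big)\ge\frac\rho2\operatorname{tr}(M^{-1}S)\ge\frac\rho2\operatorname{tr}M .$$

Now apply the last claim of Lemma 2. ∎

### A.4 Proof of Theorem 6

**Moments.** If $\Omega$ is an $n\times2n$ standard Gaussian matrix with $n\ge4$, then

$$\Pr\big(\|\Omega^\dagger\|\ge4t/\sqrt n\big)\le t^{-(n+1)}\qquad(t\ge1),$$

by Halko, Martinsson and Tropp (2011, Proposition 10.4). Each input in the latest $\lceil2n/m\rceil+1$ mini-batches has weight at least $c/n$ in $\hat F$, for a constant $c>0$. So $\hat F$ dominates $(c/n)\Omega\Omega^\top$ for such an $\Omega$, even after any one mini-batch is deleted.

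Let $P_{(j)}$ be $P$ with the term $H_{-j}$ deleted from the average. Every fixed moment of $\|P\|$ and $\|P_{(j)}\|$ is then bounded, uniformly in $j$ and in large $n$.

**Concentration.** By convexity of the trace of the inverse,

$$0\le\operatorname{tr}P_{(j)}-\operatorname{tr}P\le\varepsilon\beta^{j-1}\|P_{(j)}\|^2\operatorname{tr}H_{-j}.$$

The right side has $L^2$ norm $O(\beta^j)$. The Efron–Stein inequality gives

$$\operatorname{Var}(\operatorname{tr}P)\le\sum_j\mathrm E(\operatorname{tr}P_{(j)}-\operatorname{tr}P)^2=O(1/\varepsilon)=O(n).$$

Put $\mu_n=\mathrm E\operatorname{tr}P/n$ and $s_n=\mathrm E\operatorname{tr}P^2/n$. Pass to a subsequence along which they converge to $\mu$ and $s$. Write $H=UU^\top/m$, with $U$ an $n\times m$ standard Gaussian matrix, and let $Z=\frac\varepsilon mU^\top QU$.

The matrices $P$ and $Q$ commute, are independent of $U$, and satisfy $P\preceq Q\preceq P/\beta$. Given $Q$, the matrix $U^\top QU$ has mean $(\operatorname{tr}Q)I_m$, and its entries have variance at most $2n\|Q\|^2$. Therefore $Z\to\gamma\mu I_m$ in $L^2$. Also, $U^\top Q^2U/n$ is bounded in $L^2$, and its mean tends to $sI_m$.

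**Two stationarity equations.** First,

$$\log\det B'-\log\det B=\log\det(I+Z)-\varepsilon\operatorname{tr}(P\hat F)+O(n\varepsilon^2).$$

The left side has mean zero by Lemma 9, and $d/n=1-\lambda\mu_n$. Hence

$$\log(1+\gamma\mu)=\gamma\delta,\qquad\delta=1-\lambda\mu .\tag{15}$$

Second, the resolvent and Woodbury identities give

$$Q-P=\varepsilon Q(I-\lambda P),\qquad Q-P'=\frac\varepsilon mQU(I+Z)^{-1}U^\top Q .$$

These two matrices have the same expected trace. Dividing by $\varepsilon n$ and passing to the limit,

$$\mu-\lambda s=\frac s{1+\gamma\mu}.\tag{16}$$

Equations (15) and (16) have a unique solution with $\mu\ge0$, and it has $\mu,s,\delta>0$. So the full sequences converge. A prescribed $\delta\in(0,1]$ is obtained by taking $\lambda=\gamma(1-\delta)/(e^{\gamma\delta}-1)$.

**The lagged scheme.** By rotation invariance, $A=\mu_nI$ and $S=s_nI$. Proposition 5 gives $\mathcal I_\infty=\rho^2s_n/(2\rho\mu_n-1)$ whenever $2\rho\mu_n>1$. For $\rho=1/\mu_n$,

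$$\frac1{\mathcal I_\infty}\to\frac{\mu^2}s=\lambda\mu+\frac\mu{1+\gamma\mu}=1-\delta+\frac{1-e^{-\gamma\delta}}\gamma .$$

This is also the limit of $(n-d+D(d))/n$, which proves (a). For $\lambda=0$ we have $\mu=(e^\gamma-1)/\gamma>1$ and $s=\mu e^\gamma$, which proves (c).

**The current scheme.** Again $A$ and $S$ are multiples of $I$. Since $P'U=QU(I+Z)^{-1}$, the two multiples tend to $\mu/(1+\gamma\mu)$ and $s/(1+\gamma\mu)^2$. For $\lambda=0$, both limits equal $b_\gamma$. Part (b) now follows from Proposition 5 and (14), with $b_n=\operatorname{tr}A/n=\tau_0/n$. ∎

### A.5 Proof of Proposition 7

Let $i_k$ be the coordinate selected at time $k$, and put $Y=\sum_{j\ge1}\beta^j1\{i_{-j}=i_0\}$. Then $\mathrm EY=\beta/(n\varepsilon)$. The matrix $B'$ is diagonal, and its entry at $i_0$ is $n\varepsilon(1+Y)$. So

$$A=\frac{\mathrm E(1+Y)^{-1}}{n\varepsilon}\,I,\qquad S=\frac{\mathrm E(1+Y)^{-2}}{(n\varepsilon)^2}\,I .$$

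Choose $\rho$ with $\rho A=I$. Proposition 5 and Jensen's inequality give

$$\mathcal I_\infty=\frac{\mathrm E(1+Y)^{-2}}{(\mathrm E(1+Y)^{-1})^2}\le\frac1{\mathrm E(1+Y)^{-1}}\le1+\mathrm EY .\qquad∎$$

### A.6 Proof of Theorem 8

Assumptions 1 and 2 imply $\mathrm E[\|P_k^*\|^2\operatorname{tr}H_k]<\infty$, so $S$ is finite. Apply Proposition 5 and Theorems 3 and 4 to the quadratic problem with the same matrices $H_k$. This gives the bounds on $\operatorname{tr}V/n$ and the criterion for instability. It remains to prove the two limit statements.

**The drift.** Fix a small $\eta>0$. By Assumptions 3 and 4, all sufficiently late damped increments of $B_k$ lie within factors $1\pm\eta$ of their stationary versions. The earlier increments contribute $O(\beta^k)$, and $\beta^k\|P_k^*\|\to0$ by Lemma 10. Hence

$$\eta_k:=\|P_k-P_k^*\|/\|P_k^*\|\to0 .$$

We have $\Delta_{k+1}=(I-\alpha_kA_k)\Delta_k-\alpha_kP_k\xi_k$, where

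$$A_k=P_k\int_0^1J_{g_k}(\theta^*+u\Delta_k)\,du .$$

Eventually $\|A_k\|\le c_k:=2\|P_k^*\|\kappa_k$, and $(c_k)$ is stationary and square integrable. By dominated convergence,

$$\mathrm E\Big[\|P_k^*\|\sup_{\|\theta-\theta^*\|\le u}\|J_{g_k}(\theta)-J_{g_k}(\theta^*)\|\Big]\to0\qquad(u\to0).$$

The ergodic theorem now shows that the averages of $A_k$ converge to $\mathrm E[P_k^*J_{g_k}(\theta^*)]=A$. So Lemma 11 applies to the products (12).

**The noise.** Write

$$W_j=\sum_{l<j}P_l\xi_l=W_j^*+W_j^\circ+O(1),$$

where $W^*$ has increments $P_l^*\xi_l$ and $W^\circ$ has increments $1\{\eta_l\le1\}(P_l-P_l^*)\xi_l$. The term $O(1)$ is almost surely bounded.

Both $W^*$ and $W^\circ$ are martingales, because the matrices multiplying $\xi_l$ depend only on the past and on $x_l$. Uniform integrability of $\|P_l^*\|^2\operatorname{tr}H_l$ and Doob's inequality give $\mathrm E\max_{j\le k}\|W_j^\circ\|^2=o(k)$.

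Rescaled partial sums of stationary, ergodic, square integrable martingale differences converge weakly to Brownian motion with the same covariance (Billingsley, 1968, Theorem 23.1, applied to linear combinations of coordinates). This applies to $W^*$, with covariance $S/m$.

Fix $t\in(0,1)$ and put $i=\lceil tk\rceil$. For $i\le j<k$, the coefficients $C_{k,j}=k\alpha_j\Phi_{k,j+1}$ are uniformly close to $\rho(j/k)^{\rho A-I}$ by Lemma 11(b). For all $1\le j<k$,

$$\|C_{k,j}-C_{k,j-1}\|\le Ck\,\|\Phi_{k,j+1}\|\,(1+c_j)/j^2,\tag{17}$$

so their total variation over $i\le j<k$ stays bounded. Sum by parts, and approximate the rescaled path of $W^*$ uniformly by a step function on a fixed fine grid. This gives

$$\sqrt k\,\Delta_k=\Phi_{k,i}\sqrt k\,\Delta_i-N_k+o_P(1),\qquad N_k=\frac\rho{\sqrt k}\sum_{j=i}^{k-1}(j/k)^{\rho A-I}P_j^*\xi_j,\tag{18}$$

and $N_k\Rightarrow\mathcal N(0,V_t/m)$.

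**The stable case.** Choose $b'>\frac12$ as in Lemma 11(c). Summation by parts over all indices, using (17), gives

$$\|\Delta_k\|\le C\Big(k^{-b'}+\frac{\|W_k\|}k+k^{-b'}\sum_{j=1}^{k}j^{b'-2}(1+c_j)\|W_j\|\Big),$$

with $C$ almost surely finite. Since $\mathrm E[(1+c_j)(1+\|W_j^*+W_j^\circ\|)]=O(\sqrt j)$, the sequence $\sqrt k\,\Delta_k$ is tight. The first term on the right of (18) is therefore $t^{\rho A-I/2}\sqrt i\,\Delta_i+o_P(1)$, which becomes negligible as $t\to0$. As $V_t\to V$, the normal limit follows.

**The unstable case.** Fix $T>0$. The matrices $\Phi_{k,i}$ converge to the invertible matrix $t^{\rho A}$. So on the event $\sqrt k\|\Delta_k\|\le T$, equation (18) shows that $\sqrt k\,\Delta_i$ is bounded in probability. On this event we may replace $\Phi_{k,i}$ by $t^{\rho A}$ in (18).

Form $\tilde N_k$ by recomputing each $P_j^*$ in $N_k$ with independent copies of the inputs before time $i$. Then $\tilde N_k$ is independent of $\Delta_i$ and has the law of $N_k$. The mean square change in $P_j^*\xi_j$ depends only on $j-i$. It tends to zero as $j-i\to\infty$, by exponential forgetting and uniform integrability. Hence $N_k-\tilde N_k\to0$ in $L^2$, and

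$$\limsup_k\Pr(\sqrt k\|\Delta_k\|\le T)\le\limsup_k\sup_{u\in\mathbb R^n}\Pr(\|\tilde N_k-u\|\le T+1)\le\frac{C(T+1)}{\sqrt{\|V_t\|}} .$$

For the last step, project onto a leading eigenvector of $V_t$ and use uniform convergence of the distribution functions. The constant depends only on $m$. Since $\|V_t\|\to\infty$ as $t\to0$, the proof is complete. ∎

## Appendix B. Some Standard Technical Results

**Lemma 9.** *Let $U$ and $U'$ be real random variables with the same law. If $U'-U$ is bounded above or bounded below, then it is integrable and has mean zero.*

*Proof.* Let $T_a$ clip its argument to $[-a,a]$. Then $T_a(U')-T_a(U)$ has mean zero. As $a\to\infty$, its positive and negative parts increase to those of $U'-U$. These two parts therefore have equal expectations, and one of them is bounded. ∎

**Lemma 10.** *Almost surely, $\hat F_k^*\succ0$, $\log^+\|P_k^*\|=o(k)$, and the iteration (1) satisfies $\|P_k-P_k^*\|=O(\beta^{k/2})$.*

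*Proof.* By the law of large numbers, there is an $\ell$ with $\Pr(H_1+\dots+H_\ell\succeq I)\ge\frac12$. Divide the past into groups of $\ell$ indices. Let $\nu$ be the position, counting backwards, of the first group whose sum dominates $I$. Then $\mathrm E\nu\le2$ and $\hat F\succeq\varepsilon\beta^{\ell\nu}I$.

So $\hat F\succ0$ and $\mathrm E\log^+\|P\|<\infty$. The Borel–Cantelli lemma gives the second claim. Finally, $B_k-B_k^*=\beta^k(\hat F_0-\hat F_0^*)$, so eventually $\|P_k-P_k^*\|\le C\beta^k\|P_k^*\|^2$. ∎

The same argument shows that the matrix $B$ in Theorem 1 is invertible.

**Lemma 11.** *Let $A_j$ be matrices whose averages converge to $A$. Suppose that eventually $\|A_j\|\le c_j$, where the averages of $c_j\ge0$ have a finite limit. Define $\Phi_{k,j}$ by (12), with $\alpha_j=\rho/(j+a+1)$. Fix $t\in(0,1)$.*

*(a) If $f$ and $g$ are continuous matrix functions on $[t,1]$, then*

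$$\frac1k\sum_{tk\le j<k}f(j/k)A_jg(j/k)\to\int_t^1f(u)Ag(u)\,du .$$

*This is unaffected by uniformly vanishing perturbations of the factors $f(j/k)$ and $g(j/k)$.*

*(b) $\max_{tk\le j\le k}\|\Phi_{k,j}-(j/k)^{\rho A}\|\to0$.*

*(c) If $b'>0$ lies strictly below the real parts of all eigenvalues of $\rho A$, then $\|\Phi_{k,j}\|\le C((j+1)/(k+1))^{b'}$ for all $0\le j\le k$.*

*Proof.* Part (a) holds for step functions by hypothesis. It extends by uniform approximation, since $\sum_{j<k}\|A_j\|=O(k)$.

For (b), the products are bounded on the stated range by $\exp(\sum_{tk\le j<k}\alpha_j\|A_j\|)=O(1)$. They satisfy

$$\Phi_{k,j}=I-\sum_{i=j}^{k-1}\alpha_i\Phi_{k,i+1}A_i .$$

Since the averages of $c_j$ converge, the functions $u\mapsto\Phi_{k,\lceil uk\rceil}$ are asymptotically equicontinuous on $[t,1]$. By (a), every subsequential uniform limit solves $f(u)=I-\rho\int_u^1f(v)A\,dv/v$. The unique solution is $u^{\rho A}$.

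For (c), choose $t$ with $\|t^{\rho A}\|<t^{b'}$. By (b), $\|\Phi_{k,\lceil tk\rceil}\|\le(\lceil tk\rceil/k)^{b'}$ for all large $k$. Factor $\Phi_{k,j}$ into such pieces, starting from $k$. The leftover factor $\Phi_{k',j}$ has either $j\ge tk'$ or bounded $k'$. In both cases it is bounded and $k'\le C(j+1)$. Multiplying the bounds proves the claim. ∎
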